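# Windowed Full-Matrix Adaptive Regularization Attains Second-Order Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** GGT preconditions each step with the inverse square root of the second-moment matrix of a window of recent gradients. It was designed to follow anisotropic, changing curvature, but its theory covers only a restarted variant and gives a first-order rate. We prove that the algorithm itself, with constant hyperparameters and with or without momentum, attains the rate of the cubic-regularized Newton method. In any fixed dimension, on every non-convex function with Lipschitz gradient and Hessian, an $\varepsilon$-critical point can be read off its trajectory after $\widetilde O(\varepsilon^{-3/2})$ steps. The smoothness constant enters only through logarithms. When the Hessian has few large eigenvalues, the bound and the window length are independent of the dimension, however the eigenvectors rotate. Keeping all past gradients, or only the latest one, gives the rate $\varepsilon^{-2}$ at best.

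## 1 Introduction

Adaptive gradient methods use only first-order information, and their theory reflects this. For a non-convex function with $L$-Lipschitz gradient, the usual guarantee for finding a point with $\|\nabla f(x)\|\le\varepsilon$ is of order $L\varepsilon^{-2}$, as for gradient descent. If the Hessian is Lipschitz, the cubic-regularized Newton method needs only $O(\varepsilon^{-3/2})$ iterations, however large $L$ is [NP06].

Full-matrix adaptive regularization was meant to do more than this theory shows. Agarwal et al. [ABC+19] made it practical with GGT, which builds its preconditioner from the last $r$ gradients in $O(dr)$ memory. Their experiments suggested that the window corrects for ill-conditioned curvature, and that forgetting is needed when the curvature changes. Their theorem, however, concerns a variant with restarts, averaging and a proximal term. Its rate is that of SGD multiplied by the square of an "adaptive ratio," which is defined through the performance of the inner solver.

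In this paper we prove both suggestions. Suppose that at every point the Hessian has at most $k$ eigenvalues of magnitude above $\ell$, lying in $m$ bands of bounded relative width. The eigenvectors and bands may vary from point to point, and the eigenvalues may have either sign. We show that GGT with window $r=(k\log\kappa)^{O(m)}$ finds an $\varepsilon$-critical point in

$$
r^{O(1)}\Big(1+\frac{M\sqrt\rho}{\varepsilon^{3/2}}+\frac{M\ell}{\varepsilon^2}\Big)
$$

steps. Here $M$ bounds the initial suboptimality, $\rho$ is the Lipschitz constant of the Hessian, and $\kappa$ is polynomial in the problem parameters, including $L$. Taking $k=m=d$ and $\ell=0$ removes the spectral assumption. The same guarantee holds for full-matrix Adam, and it tolerates gradient noise that grows with the curvature.

We then give two-dimensional examples on which $r=\infty$ (full-matrix AdaGrad) and $r=1$ (normalized gradient descent) need $\Omega(LM\varepsilon^{-2})$ steps, for every learning rate and damping.

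The bound is exponential in $m$ and its exponents are large. It identifies the rate of the algorithm, but it does not predict practical window sizes.

### 1.1 Related work

Full-matrix AdaGrad is due to [DHS11], and exponential forgetting was popularized by Adam [KB15]. Sketchy [FCS+23] obtains regret bounds with a low-rank preconditioner. For non-convex problems, [SRK+19] study escape from saddle points, and [GT26] give a unified analysis that includes full-matrix AdaGrad. These non-convex bounds are polynomial in $L$. We know of no published $\varepsilon^{-3/2}$ guarantee for a method that preconditions by gradient second moments.

The idea that such methods learn curvature from their own oscillations is not new. [DdVB15] related RMSprop heuristically to a preconditioner built from random Hessian-vector products. [CGK+22] observed that adaptive methods train at the edge of stability, and the central flows of [CDT+25] describe, by informal reasoning, how RMSprop adapts to the Hessian there. Those flows are the closest antecedent of our theorem. Rigorous results on the oscillations of Adam and RMSprop on quadratics appear in [FY26, LMXT26].

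Methods designed to estimate curvature already reach the exponent $3/2$ from gradients alone. The best bound we know is $\widetilde O(d^{1/3}M\sqrt\rho\,\varepsilon^{-3/2}+d)$ [ABSZ25], and it is classical that Krylov solvers handle isolated eigenvalues cheaply. Our contribution is that an adaptive method attains this exponent with no Hessian estimate, line search, restart or function evaluation. Some dependence on the dimension or spectrum is unavoidable, since deterministic first-order methods otherwise need $\Omega(\varepsilon^{-12/7})$ queries [CDHS21].

Hessians with a few outliers are observed in neural networks [GKX19]. A cost exponential in the number of eigenvalue bands also appears in the recursive step-size method of [KMS+22] for strongly convex multiscale problems.

## 2 The algorithm

Algorithm 1 is GGT with the optional momentum of [ABC+19, Section 2.2]. Our normalization of the momentum only rescales $\eta$. We set $g_t=0$ for $t\le0$ and $\bar g_0=0$.

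> **Algorithm 1: GGT**
>
> **Input:** $x_1\in\mathbb R^d$, window $r$, learning rate $\eta$, damping $\varepsilon_0$, and $\beta_1,\beta_2$.
>
> For $t=1,2,\dots$:
> 1. Receive a gradient estimate $g_t$ at $x_t$.
> 2. Let $G_t=[\,g_t,\ \beta_2g_{t-1},\ \dots,\ \beta_2^{r-1}g_{t-r+1}\,]$ and $\bar g_t=\beta_1\bar g_{t-1}+(1-\beta_1)g_t$.
> 3. Set $x_{t+1}=x_t-\eta\,[(G_tG_t^\top)^{1/2}+\varepsilon_0I]^{-1}\bar g_t$.

By *full-matrix Adam* we mean the same iteration with all attenuated past gradients kept in $G_t$, and no bias correction.

### 2.1 Reading out a critical point

With a constant learning rate, the iterates can oscillate across sharp directions forever, so their own gradients need not become small. We extract the answer by regularized extrapolation, as in [SdB16]. At times $t=2r,3r,\dots$, solve

$$
\min_c\ \Big\|\sum_{s=t-2r+1}^{t}c_sg_s\Big\|\qquad\text{subject to}\quad\sum_sc_s=1,\quad\|c\|^2\le 2/r. \tag{1}
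$$

If the minimum is at most $\varepsilon/2$, return $\hat x=\sum_sc_sx_s$. This test uses $O(dr)$ stored numbers and one $2r\times2r$ Gram matrix. It has no effect on the iterates.

### 2.2 Why the square root corrects for curvature

Heuristically, near a minimum with Hessian $H$ we have $G_t\approx HY$, where the columns of $Y$ are displacements. If these were isotropic, $(G_tG_t^\top)^{1/2}$ would be proportional to $H$. We cannot assume isotropy, and the proof instead uses three facts that hold along every trajectory.

**Bounded speed.** Whitened gradients have small mean square, however large the gradients are.

**Separation of scales.** For a projection $\Pi$, we have $\|\Pi(G_tG_t^\top)^{1/2}\|=\|\Pi G_t\|$. So the rows of the preconditioner for flat directions are bounded by the flat components of the gradients.

**Bounded variation.** Over one window, these rows vary by a limited multiple of their own size.

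Together they show that motion across sharp directions, while it stays confined, cancels out of the progress along flat ones. We measure that progress at a nearby point on the floor of the valley. Which directions count as sharp is decided anew in each window.

## 3 A convergence rate analysis with changing curvature

### 3.1 Sharp directions

**Assumption 3.1.** The function $f:\mathbb R^d\to\mathbb R$ satisfies $f(x_1)-\inf f\le M$ and $\|\nabla^2f\|\le L$, and its Hessian is $\rho$-Lipschitz in operator norm, with $\rho>0$. At each $x$, at most $k$ eigenvalues of $\nabla^2f(x)$ have magnitude above $\ell$. These magnitudes are covered by $m$ intervals of the form $[b,\chi b]$, which may depend on $x$. Here $1\le m\le k$ and $\chi\ge1$.

The spectral condition always holds with $k=m=d$, $\chi=1$ and $\ell=0$. We write

$$
\lambda=\ell+\sqrt{\rho\varepsilon},\qquad \kappa=3+\frac L\lambda+\frac{(L+\lambda)M}{\varepsilon^2}.
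$$

### 3.2 Second-order rate guarantee

The explicit parameters and all proofs are in Appendix A.

**Theorem 3.2.** *Under Assumption 3.1 there are a window $r=(2\chi k\log\kappa)^{O(m)}$ and constants $\eta,\varepsilon_0$ with the following property. For all $\beta_1\in[0,0.9]$ and $\beta_2\in[1-1/r,1]$, GGT with exact gradients and test (1) returns a point with $\|\nabla f(\hat x)\|\le\varepsilon$ within $\lceil r^6(1+M\lambda/\varepsilon^2)\rceil$ steps.*

Thus $L$ is replaced by $\lambda$ in the rate of gradient descent. When $\ell$ is a large constant times $\sqrt{\rho\varepsilon}$, the exponent $3/2$ is optimal even for methods that see the Hessian, because the hard instance of [CDHS20] has Hessian norm $O(\sqrt{\rho\varepsilon})$.

With stochastic gradients, noise along sharp directions is discounted as well.

**Corollary 3.3.** *Suppose an unbiased oracle satisfies, almost surely,*

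$$
\big\|(I+\lambda^{-2}\nabla^2f(x)^2)^{-1/2}\,(\widetilde\nabla f(x)-\nabla f(x))\big\|\le\sigma .
$$

*With probability $0.99$, minibatch GGT comes within distance $\sqrt{\varepsilon/\rho}$ of an $\varepsilon$-critical point after $r^{O(1)}(1+M\lambda/\varepsilon^2)(1+\sigma^2/\varepsilon^2)$ oracle calls. If the noise bound holds without the matrix weight, test (1) returns such a point.*

For comparison, the bound of [ABC+19] is $O(\mu^2LM\sigma^2/\varepsilon^4)$, where $\mu$ is the adaptive ratio and $\sigma^2$ is the unweighted variance.

### 3.3 The role of the window

**Theorem 3.4.** *There is an absolute $c>0$ such that the following holds whenever $\varepsilon\le cL^2/\rho$ and $M\ge L^3/(c\rho^2)$. Let $r\in\{1,\infty\}$, $\beta_1=0$, $\beta_2=1$, and let $\eta,\varepsilon_0>0$ be arbitrary. There is a function on $\mathbb R^2$, satisfying Assumption 3.1 with $k=m=2$, $\chi=1$ and $\ell=0$, on which the first $cLM/\varepsilon^2$ iterates all lie farther than $\sqrt{\varepsilon/\rho}$ from every $\varepsilon$-critical point.*

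On the same class, a polylogarithmic window gives $\widetilde O(M\sqrt\rho\,\varepsilon^{-3/2})$.

## 4 Conclusion

Whitening a sliding window of gradients suffices for second-order iteration complexity, and neither extreme choice of window achieves it. The main question left open is whether the exponential dependence on the number of bands is real. In our proof it arises because oscillations in one band may drive somewhat larger oscillations in the next.

## A Full convergence analysis

We fix the parameters and state the full theorem, then normalize the problem. We derive the theorem from two lemmas, which are proved afterwards. The last subsection proves Theorem 3.4.

### A.1 Setting: inexact gradients

For a sufficiently large absolute constant $C_0$, set

$$
K=C_0k^3\log(\chi\kappa),\qquad Q=K^{24},\qquad r=\lceil Q(\chi Q^2)^m\rceil,
$$

$$
\eta=\frac{\varepsilon}{2\lambda r^{7/2}},\qquad\varepsilon_0=\frac{\varepsilon}{2\sqrt r},\qquad\nu=\frac{\varepsilon}{2r^4},\qquad T=\Big\lceil r^6\Big(1+\frac{M\lambda}{\varepsilon^2}\Big)\Big\rceil .
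$$

The constants $c>0$, and those hidden in $O(\cdot)$, are absolute and independent of $C_0$.

**Definition A.1.** The gradient estimates are *admissible* if

$$
g_t=\nabla f(x_t)+\nabla^2f(x_t)\xi_t+e_t,\qquad\|\xi_t\|\le\nu/\lambda,\quad\|e_t\|\le\nu .
$$

The errors may be chosen adversarially.

**Theorem A.2.** *Let Assumption 3.1 hold. Run GGT with these parameters, $\beta_1\in[0,0.9]$, $\beta_2\in[1-K/r,1]$, and admissible gradients.*

1. *Some $x_t$ with $t\le T$ lies within $\sqrt{\varepsilon/\rho}$ of an $\varepsilon$-critical point.*
2. *If all $\xi_t=0$, test (1) passes by time $T$, and whenever it passes, $\|\nabla f(\hat x)\|\le\varepsilon$.*

*Both claims also hold for full-matrix Adam with $\beta_2=1-K/r$.*

Theorem 3.2 is a special case.

### A.2 Normalization and local models

Put $\alpha=\varepsilon/(2r)$ and $\delta=\nu/\lambda$, and replace $f(x)$ by $f(\delta x)/(\alpha\delta)$. We keep the same letters for the rescaled quantities. Then

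$$
\varepsilon=2r,\qquad\rho\le r^{-7},\qquad\ell\le r^{-3},\qquad L\le\kappa,\qquad\|\xi_t\|\le1,\qquad\|e_t\|\le r^{-3},
$$

and the new $M$ equals $4r^5M\lambda/\varepsilon^2$ in the original units. The iteration becomes

$$
x_{t+1}=x_t-v_t,\qquad A_tv_t=\bar g_t,\qquad A_t=I+(S_t+R_t)^{1/2},\qquad S_t=\frac1r\sum_{l=0}^{r-1}\beta_2^{2l}g_{t-l}g_{t-l}^\top .
$$

Here $R_t=0$ for GGT. For full-matrix Adam, $R_t$ collects the terms with $l\ge r$.

Let $G=(r\kappa)^{10}$, so that $T\le G$. Since $\log r=O(k\log(\chi K))$, a large $C_0$ ensures $10k\log G\le K$. Define

$$
n=\lfloor r/K\rfloor,\qquad\pi_l=(1-\beta_1)\beta_1^l,\qquad X_t=(S_t+r^{-2}I)^{1/2}.
$$

Then $A_t^2\succeq X_t^2$, and $\beta_2^{2l}\ge1/256$ for $l\le2n$. We claim that for $t\le T$,

$$
\|g_t\|,\|\nabla f(x_t)\|\le G,\qquad R_t\preceq r^{-2}I,\qquad\bar g_t=\sum_{l<n}\pi_lg_{t-l}+O(r^{-3}),\qquad\|v_t\|=O(\sqrt r). \tag{2}
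$$

The proof is by induction. The first bound, up to time $t$, gives the second and third, because $e^{-2K}G^2\le r^{-2}$ and $0.9^nG\le r^{-3}$. The fourth follows from $\|A_t^{-1}g_{t-l}\|\le\|X_t^{-1}g_{t-l}\|\le16\sqrt r$ for $l<n$. Finally, at time $t+1$ both gradient norms are at most $\sqrt{2LM}+O(LT\sqrt r)+1\le G$.

Operator monotonicity of the square root gives $S_t^{1/2}\preceq A_t-I\preceq X_t\preceq S_t^{1/2}+I/r$. Hence

$$
\|A_t-I-X_t\|\le1/r. \tag{3}
$$

**Local models.** The *model at time $t_0$* is the second-order Taylor polynomial $q$ of $f$ at $x_{t_0}$, with Hessian $H$. On the ball of radius $r^2$ about $x_{t_0}$,

$$
|f-q|\le r^{-1},\qquad\|\nabla f-\nabla q\|\le r^{-3},\qquad\|\nabla^2f-H\|\le r^{-5}. \tag{4}
$$

For $t\ge1$ with $|t-t_0|\le6r$, we have $\|x_t-x_{t_0}\|=O(r^{3/2})$, and therefore

$$
g_t=\nabla q(x_t)+H\xi_t+O(r^{-3}). \tag{5}
$$

To *split a model at $h_0>0$*, let $\Pi$ project onto the eigenvectors of $H$ whose eigenvalues have magnitude at most $h_0$. Set

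$$
u_t=\Pi\nabla q(x_t),\qquad z_t=H^{\dagger}(I-\Pi)\nabla q(x_t),\qquad y_t=x_t-z_t .
$$

Thus $u_t$ is the flat part of the gradient, and $z_t$ is the displacement from equilibrium in the sharp directions. Directly from the definitions,

$$
\nabla q(y_t)=u_t,\qquad y_t-y_{t+1}=\Pi v_t,\qquad z_t-z_{t+1}=(I-\Pi)v_t,\qquad\|u_{t+1}-u_t\|\le h_0\|v_t\|. \tag{6}
$$

**Blocks.** For $j\ge1$, let $I_j=\{(j-1)r+1,\dots,jr\}$. We consider only blocks that end by time $T$. For a sequence of vectors $w_t$, write

$$
\operatorname{rms}_j(w)=\Big(\frac1r\sum_{t\in I_j}\|w_t\|^2\Big)^{1/2},\qquad\operatorname{rms}_0(w)=0.
$$

Summing the increments of $\|w_t\|^2$ and applying Cauchy–Schwarz gives

$$
\max_{t\in I_j}\|w_t\|^2\le\operatorname{rms}_j(w)^2+2r\operatorname{rms}_j(w)\operatorname{rms}_j(w_{t+1}-w_t). \tag{7}
$$

### A.3 Proof of the main theorem

Let $H_j$ be the Hessian at the first iterate of block $j$. Let $\mathcal N_j$ be the union of the open intervals $(|\zeta|/Q,\,Q|\zeta|)$ over the eigenvalues $\zeta$ of $H_j$. For $h\ge1$, define

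$$
Z_j(h)=\operatorname{rms}_j\big((H_j^2+h^2I)^{-1/2}\nabla f(x_t)\big),\qquad a_j(h)=\exp\int_{\mathcal N_j\cap[h,\infty)}\frac{ds}{s}.
$$

The first quantity is the length of a regularized Newton step. The second is the oscillation amplitude that we tolerate at curvature $h$.

Eigenvalues of magnitude at most $\ell<1/Q$ contribute nothing to the integral. Assumption 3.1 therefore gives

$$
1\le a_j(h)\le(\chi Q^2)^m\le r/Q. \tag{8}
$$

Both functions are continuous. The product $hZ_j(h)$ is nondecreasing and at most $G$. The product $ha_j(h)$ is constant on every interval contained in $\mathcal N_j$.

Call block $j$ *active* if $Z_j(h)\ge a_j(h)$ for some $h\ge1$, and *quiet* otherwise. For an active block, let $h_j$ be the largest such $h$, and put

$$
\Gamma_j=h_jZ_j(h_j)=h_ja_j(h_j)\in[1,G].
$$

Put $\Gamma_j=0$ for quiet blocks and for $j=0$. For $i\ge0$, let

$$
J_i=\{j\ge1:|j-i|\le2\},\qquad\bar\Gamma_i=\sum_{j\in J_i}\Gamma_j .
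$$

**Lemma A.3 (active blocks make progress).** *Suppose $J_i$ contains an active block. There are points $y^i_t$, defined for $t$ in the blocks of $J_i$, with the following properties.*

*(a) Always $\|y^i_t-x_t\|\le r$. For $j\in J_i$, $\operatorname{rms}_j(y^i-x)=O(r/Q)$ and $\operatorname{rms}_j(\nabla f(y^i))=O(\bar\Gamma_i)$.*

*(b) For $s\in I_{i-1}$ and $s'\in I_{i+1}$, with $s=1$ instead when $i\le1$,*

$$
f(y^i_s)-f(y^i_{s'})\ge\frac{c\,r\,\Gamma_i}{\sqrt K}-O\Big(\frac{r\,\bar\Gamma_i}{K}\Big).
$$

*(c) If $i\le1$, then $f(y^i_1)\le\inf f+O(M+1)$.*

**Lemma A.4 (quiet blocks contain the answer).** *Suppose $j\ge2$ and blocks $j-1$ and $j$ are quiet. Then some $x_t$ with $t\in I_j$ lies within distance $r$ of a point with gradient norm at most $r$. Moreover, test (1) passes at time $jr$.*

**Proof of Theorem A.2.** Suppose that no two consecutive blocks among the first $N+2$ are quiet, where $N\ge2$. Then Lemma A.3 applies for $i=0,\dots,N$. Write $\Sigma_N=\Gamma_1+\dots+\Gamma_N$, and note that $\Sigma_N\ge(N-1)/2$.

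Average (b) over $s$ and $s'$, and sum over $i=0,\dots,N$. Each block $j$ with $1\le j\le N-1$ appears twice with opposite signs, through $y^{j-1}$ and through $y^{j+1}$. The trapezoid rule gives

$$
|f(y)-f(y')|\le\tfrac12\big(\|\nabla f(y)\|+\|\nabla f(y')\|\big)\|y-y'\|+\tfrac{\rho}{12}\|y-y'\|^3 .
$$

By (a) and Cauchy–Schwarz, the two averages over $I_j$ therefore cancel up to $O((\bar\Gamma_{j-1}+\bar\Gamma_{j+1})r/Q)$.

Four terms remain. The two initial ones are bounded by (c), and the two final averages are at least $\inf f$. Hence

$$
\frac{c\,r\,\Sigma_N}{\sqrt K}\le O(M+1)+O\Big(\frac{r\,\Sigma_{N+2}}{K}\Big).
$$

If $\Sigma_{N+2}\le2\Sigma_N$, the last term can be absorbed on the left, and $\Sigma_N\le C_1\sqrt K(M+1)/r$ for an absolute $C_1$. This is impossible for

$$
N\ge N_0:=\lceil2C_1\sqrt K(M+1)/r\rceil+2 .
$$

So if the first $N_1=N_0+2\lceil K\rceil$ blocks contain no consecutive quiet pair, the sum doubles every two blocks from $N_0$ on, and $\Sigma_{N_1}>2^K$. But $rN_1=O(\sqrt K\,M+rK)\le T$, so $\Sigma_{N_1}\le TG\le G^2<2^K$. Thus two consecutive quiet blocks occur by time $T$.

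Lemma A.4 now gives claim 1, since distance $r$ corresponds to $r\delta\le\sqrt{\varepsilon/\rho}$ in the original units. It also shows that the test passes.

Finally, suppose all $\xi_t=0$ and the test passes at some time $t$. Take the model at $t$. Since $\|c\|_1\le2$ and $\sum_sc_s=1$, we have $\|\hat x-x_t\|=O(r^{3/2})$. The map $\nabla q$ is affine, so (4) and (5) give $\nabla f(\hat x)=\sum_sc_sg_s+O(r^{-3})$. Its norm is at most $r+1\le\varepsilon$. ∎

**Proof of Corollary 3.3.** Work in the original units. The mean of $b$ independent centered vectors of norm at most $\sigma$ exceeds $\nu$ in norm with probability at most $2e^{-b\nu^2/(2\sigma^2)}$ [Pin94]. Take $b=1+\lceil2\sigma^2\nu^{-2}\log(200T)\rceil$. With probability $0.99$, the minibatch error $w$ has weighted norm at most $\nu$ at all $T$ steps.

Let $H=\nabla^2f(x_t)$, $e=(I+H^2/\lambda^2)^{-1}w$ and $\xi=He/\lambda^2$. Then $w=H\xi+e$, $\|e\|\le\nu$ and $\|\xi\|\le\nu/\lambda$. In the unweighted case, take $e=w$ and $\xi=0$. Now apply Theorem A.2. ∎

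### A.4 Proofs of the lemmas

We first establish the three facts from Section 2.2. The proof uses the log-determinant potential of [HAK07] and a relative perturbation bound for the square root in the spirit of [Mat97].

**Lemma A.5.** *Let $P$ be a matrix with $d$ columns, and let $p=\|P\|+\operatorname{rms}_{j-1}(Pg)+\operatorname{rms}_j(Pg)$. Then:*

*(a) $\operatorname{rms}_j(v)=O(K)$;*

*(b) $\|PA_t\|\le2p$ for $(j-1)r\le t\le jr$;*

*(c) $\sum_{t\in I_j}\|P(A_t-A_{t-1})\|=O(K^2p)$.*

**Proof.** For (b), note that $\|P(S_t+R_t)^{1/2}\|^2\le\operatorname{tr}(PS_tP^\top)+r^{-2}\|P\|^2$, and that the window of $S_t$ lies in blocks $j-1$ and $j$.

For (a), let $W$ be a run of at most $n$ consecutive times. Take a model at some $t_0\in W$. Let $V$ be spanned by $\nabla f(x_{t_0})$ and the eigenvectors of $H$ with eigenvalue magnitude above $\ell$. Then $\dim V\le k+1$. By (5) and $\ell\le r^{-3}$, each $g_t$ with $t\in W$ lies within $O(r^{-3/2})$ of $V$.

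Put $Y_t=r^{-2}I+\frac1r\sum_{s\in W,\,s\le t}g_sg_s^\top$. Summing the inequality $b^\top(Y+bb^\top)^{-1}b\le\log\det(Y+bb^\top)-\log\det Y$ gives

$$
\frac1r\sum_{t\in W}g_t^\top Y_t^{-1}g_t\le\log\det\Big(I+r\sum_{t\in W}g_tg_t^\top\Big)\le(k+1)\log(1+r^2G^2)+O(1/r)\le K. \tag{9}
$$

In the middle step, the eigenvalues beyond the first $k+1$ are bounded in total by the trace on $V^\perp$. The same bound holds for the matrices $Y'_t$ defined with $s\ge t$ in place of $s\le t$.

For $l<n$ we have $X_{t+l}^2\succeq Y_t/256$. Any $r$ consecutive times are covered by $O(K)$ runs, so

$$
\frac1r\sum_{t\in I_j}\|X_t^{-1}g_{t-l}\|^2=O(K^2). \tag{10}
$$

Part (a) follows from (2), $A_t^2\succeq X_t^2$ and the triangle inequality.

For (c), we first show that positive definite matrices with $Y^2=X^2+bb^\top$ satisfy

$$
\|Y^{-1}(Y-X)\|\le4\omega,\qquad\text{where }\omega=\|Y^{-1}b\|^2 . \tag{11}
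$$

The difference $E=Y-X$ solves $YE+EX=bb^\top$. For eigenpairs $(\zeta,y)$ of $Y$ and $(\zeta',x)$ of $X$, this gives

$$
y^\top Y^{-1}Ex=\frac{\langle y,b\rangle\langle x,b\rangle}{\zeta(\zeta+\zeta')}.
$$

Summing squares over orthonormal eigenbases yields $\|Y^{-1}E\|_F\le\|Y^{-1}b\|\,\|X^{-1}b\|=\omega/\sqrt{1-\omega}$. This proves (11) when $\omega\le1/2$. Otherwise, use $\|Y^{-1}E\|\le1+\|Y^{-1}X\|\le2$.

Now pass from $S_{t-1}$ to $S_t$ in three moves, tracking the square root of $S+r^{-2}I$. Every intermediate root $X$ has $X^2\preceq A_{t-1}^2$ or $X^2\preceq A_t^2$, so $\|PX\|\le2p$.

1. Remove $bb^\top$, where $b=\beta_2^{r-1}g_{t-r}/\sqrt r$. Since $X_{t-1}^2\succeq\beta_2^{2(r-1)}Y'_{t-r}$, the values $\omega$ in (11) sum to $O(K^2)$ over the block, by (9).
2. Multiply $S$ by $\beta_2^2$. The roots before and after commute, and their ratio has eigenvalues in $[\beta_2,1]$. So $PX$ changes by at most $2pK/r$.
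3. Add $g_tg_t^\top/r$. The values $\omega$ sum to $O(K^2)$, by (10).

Hence $\sum_{t\in I_j}\|P(X_t-X_{t-1})\|=O(K^2p)$. By (3), replacing $X$ with $A$ adds at most $2\|P\|$. ∎

The next lemma is the core of the analysis. It places no restriction on the size or sign of the sharp eigenvalues.

**Lemma A.6.** *Take a model at a time in a block of $J_i$, and split it at $h_0$. Suppose that*

$$
p\ge1,\qquad1\le a\le r/Q,\qquad h_0a\le p/Q,
$$

*and that $\operatorname{rms}_j(u)=O(p)$ and $\operatorname{rms}_j(z)=O(a)$ for all $j\in J_i$. Then for all positive times $s\le s'$ in blocks $i-1,i,i+1$,*

$$
q(y_s)-q(y_{s'})\ge\frac cp\sum_{t=s}^{s'-1}\|u_t\|^2-O\Big(\frac{rp}K\Big).
$$

**Proof.** By (6), (7) and Lemma A.5(a), on the blocks of $J_i$,

$$
\max\|z_t\|^2=O(raK),\qquad\max\|u_t\|^2=O(p^2+rph_0K)=O\Big(\frac{rKp^2}{aQ}\Big). \tag{12}
$$

By (5), $\Pi g_t=u_t+O(h_0+r^{-3})$. Lemma A.5 then shows that on $[s,s']$ the matrix $\Pi A_t$ has norm $O(p)$ and total variation $O(K^2p)$.

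*The momentum error.* Let $\Delta_t=\Pi\bar g_t-u_t$, and set $u_t=0$ for $t\le0$. By (2),

$$
\Delta_t=\sum_{l<n}\pi_l(u_{t-l}-u_t)-\beta_1^nu_t+O(h_0+r^{-3}).
$$

The sequence of increments of $u$ has $\ell_2$ norm $O(h_0K\sqrt r+\max\|u_t\|)$, where the second term accounts for a possible jump at $t=1$. The sequence $u_{t-l}-u_t$ has at most $l$ times this norm, and $\sum_ll\pi_l\le9$. Thus

$$
\sum_{t=s}^{s'-1}\|\Delta_t\|^2=O(rp^2K/Q). \tag{13}
$$

*An identity for the progress.* Let $\theta=K^{-4}$, and define

$$
D_t=\Pi A_t\Pi+\theta pI,\qquad\phi_t=D_t^{-1}u_t,\qquad\psi_t=A_t\phi_t .
$$

The vector $\phi_t$ lies in the range of $\Pi$. Using $A_tv_t=\bar g_t$ and (6),

$$
\langle u_t,v_t\rangle=\langle\phi_t,D_tv_t\rangle=\langle\phi_t,u_t\rangle+\langle\phi_t,\Delta_t+\theta pv_t\rangle-\langle\psi_t,z_t-z_{t+1}\rangle . \tag{14}
$$

We have $\langle\phi_t,u_t\rangle\ge\theta p\|\phi_t\|^2$ and $\langle\phi_t,u_t\rangle\ge\|u_t\|^2/\|D_t\|$. By Young's inequality, the first two terms of (14) add up to at least

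$$
\frac cp\|u_t\|^2-\frac{\|\Delta_t\|^2}{\theta p}-\theta p\|v_t\|^2 .
$$

By (13) and Lemma A.5(a), the subtracted terms sum to $O(rp/K^2)$.

*Cancellation of the sharp motion.* Write $\psi_t=B_tu_t$, with $B_t=(\Pi A_t)^\top D_t^{-1}$. Since $\|D_t^{-1}\|\le1/(\theta p)$,

$$
\|B_t\|=O(K^4),\qquad\|B_t-B_{t-1}\|=O\Big(\frac{\|\Pi(A_t-A_{t-1})\|}{\theta^2p}\Big).
$$

So $B_t$ has total variation $O(K^{10})$. Summation by parts gives

$$
\sum_{t=s}^{s'-1}\langle\psi_t,z_t-z_{t+1}\rangle=\langle\psi_s,z_s\rangle-\langle\psi_{s'},z_{s'}\rangle+\sum_{t=s+1}^{s'}\langle\psi_t-\psi_{t-1},z_t\rangle .
$$

By (12), (6) and Cauchy–Schwarz, its absolute value is at most

$$
O(K^{10})\max\|u_t\|\max\|z_t\|+O(K^4)\sum_t\|u_t-u_{t-1}\|\|z_t\|=O\Big(\frac{K^{11}rp}{\sqrt Q}+K^5rh_0a\Big)=O\Big(\frac{rp}K\Big).
$$

Finally, (6) gives $q(y_t)-q(y_{t+1})\ge\langle u_t,v_t\rangle-\frac{h_0}2\|v_t\|^2$. The last terms sum to $O(rpK^2/Q)$, so summing (14) proves the lemma. ∎

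Both remaining proofs compare nearby Hessians. Take a model at a time within $5r$ of every time in block $j$, and let

$$
Z^q_j(h)=\operatorname{rms}_j\big((H^2+h^2I)^{-1/2}\nabla q(x_t)\big).
$$

For $h\ge1$, the norms $(\|Hw\|^2+h^2\|w\|^2)^{1/2}$ and $(\|H_jw\|^2+h^2\|w\|^2)^{1/2}$ agree within a factor of 2, by (4). So do their dual norms. Therefore

$$
Z_j^q(h)\le2Z_j(h)+r^{-3}/h,\qquad Z_j(h)\le2Z^q_j(h)+r^{-3}/h. \tag{15}
$$

**Proof of Lemma A.3.** Among the active blocks of $J_i$, choose $j^*$ with the largest $h_j$. Set

$$
h=h_{j^*},\qquad a=a_{j^*}(h),\qquad p=ha=\Gamma_{j^*}\le\bar\Gamma_i .
$$

Take the model at the first time of block $j^*$, split it at $h_0=h/Q$, and let $y^i_t=y_t$.

*There is a spectral gap at $h$.* Suppose $h\in\mathcal N_{j^*}$. Then a slightly larger $h'$ satisfies

$$
h'Z_{j^*}(h')\ge hZ_{j^*}(h)=ha_{j^*}(h)=h'a_{j^*}(h'),
$$

which contradicts the maximality of $h_{j^*}$. So every eigenvalue of $H$ has magnitude at most $h/Q$ or at least $Qh$.

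*The sharp directions are confined.* Let $j\in J_i$. By Weyl's inequality, the ordered singular values of $H_j$ and $H$ differ by at most $r^{-5}$. At most $k$ such pairs contain a value above $1/Q$, and within these pairs the logarithms differ by at most $2Qr^{-5}$. Hence $a_j(h')\le2a_{j^*}(h')$ for all $h'\ge1$.

For $h'\ge h$, the choice of $j^*$ gives $Z_j(h')\le a_j(h')$. By (15),

$$
Z^q_j(h')\le5a_{j^*}(h')\qquad(h'\ge h).
$$

Taking $h'=h$ gives $\operatorname{rms}_j(u)\le\sqrt2\,hZ^q_j(h)=O(p)$.

If $\Pi=I$, then $z_t=0$. Otherwise, let $h'\ge Qh$ be the smallest magnitude of a sharp eigenvalue. The interval $(h'/Q,h')$ lies in $\mathcal N_{j^*}\cap[h,h']$, so $a_{j^*}(h')\le a/Q$. Since $\operatorname{rms}_j(z)\le\sqrt2\,Z^q_j(h')$, in either case

$$
\operatorname{rms}_j(z)=O(a/Q). \tag{16}
$$

With (8), this verifies the hypotheses of Lemma A.6. By (12), $\|z_t\|=O(r\sqrt{K/Q})\le r$. So (4) applies at $y_t$, and $\nabla f(y_t)=u_t+O(r^{-3})$. This proves (a).

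*Progress.* If block $i$ is active, then $h_i\le h$, and (15) and (16) give

$$
\Gamma_i=h_iZ_i(h_i)\le2\operatorname{rms}_i(u)+2h\operatorname{rms}_i(z)+r^{-3}\le2\operatorname{rms}_i(u)+O(p/Q).
$$

The resulting bound also holds when $\Gamma_i=0$. Write $U=\operatorname{rms}_i(u)$. For $i\ge1$ the interval $[s,s')$ contains $I_i$, and for $i=0$ we have $U=0$. Lemma A.6 and (4) therefore give

$$
f(y_s)-f(y_{s'})\ge crU^2/p-O(rp/K).
$$

Since $U^2/p\ge2U/\sqrt K-p/K$, part (b) follows.

*The initial value.* Let $z_-$ be the component of $z_1$ in the negative eigenspaces of $H$, and let $E=-z_-^\top Hz_-\ge0$. Since $\nabla q(x_1)=u_1+Hz_1$,

$$
q(y_1)=q(x_1)-\tfrac12z_1^\top Hz_1\le q(x_1)+\tfrac12E,\qquad q(x_1+z_-)=q(x_1)-\tfrac32E .
$$

By (4), the second identity implies $\frac32E\le M+2$. The first then gives (c). ∎

**Proof of Lemma A.4.** Take the model at the first time of block $j$, split it at $h_0=1$, and let $a=r/Q$. By (8) and (15), $Z^q_{j-1}(1)$ and $Z^q_j(1)$ are at most $3a$. So on each of the two blocks, the mean of $\|u_t\|^2+\|z_t\|^2$ is at most $18a^2$. Some $t\in I_j$ has $\|u_t\|,\|z_t\|\le5a$, and the point $y_t$ proves the first claim.

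For the second claim, fix $w\in\mathbb R^d$ and let

$$
\vartheta(w)=\Big(\frac1r\sum_{s\in I_{j-1}\cup I_j}\langle w,g_s\rangle^2\Big)^{1/2}.
$$

From $\bar g_t=A_tv_t$ and (6),

$$
\frac1r\sum_{t\in I_j}\langle w,\bar g_t\rangle=\frac1r\sum_{t\in I_j}\langle\Pi A_tw,v_t\rangle+\frac1r\sum_{t\in I_j}\langle A_tw,z_t-z_{t+1}\rangle .
$$

By Lemma A.5 with $P=\Pi$, the first term is $O(aK\|w\|)$. By the same lemma with $P=w^\top$, both the size and the total variation of $A_tw$ are $O(K^2(\|w\|+\vartheta(w)))$. By (7) and (2), $\|z_t\|=O(r\sqrt{K/Q})$ on $I_j$ and at time $jr+1$. Summation by parts now gives, for large $C_0$,

$$
\Big\langle w,\ \frac1r\sum_{t\in I_j}\bar g_t\Big\rangle\le\frac r8\|w\|+\frac18\vartheta(w)\qquad\text{for all }w.
$$

The right side is the support function of the compact convex set

$$
\Big\{e+\sum_sb_sg_s:\ \|e\|\le\frac r8,\ \|b\|\le\frac1{8\sqrt r}\Big\}.
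$$

So the mean of $\bar g_t$ over $I_j$ equals $e+\sum_sb_sg_s$ for some such $e$ and $b$.

By (2), this mean also equals $\sum_s\gamma_sg_s+O(r^{-3})$, where $\gamma$ is supported on the two blocks, $0\le\gamma_s\le1/r$, and $0.99\le\sum_s\gamma_s\le1$. Hence

$$
\Big\|\sum_s(\gamma_s-b_s)g_s\Big\|\le\frac r4,\qquad\sum_s(\gamma_s-b_s)\ge0.99-\frac{\sqrt2}8>0.8,\qquad\|\gamma-b\|\le\frac9{8\sqrt r}.
$$

Dividing $\gamma-b$ by its sum gives a feasible vector for (1) with value at most $r=\varepsilon/2$. ∎

### A.5 Examples: windows that are too long or too short

**Proof of Theorem 3.4.** Rescale so that $L=\rho=1$. This preserves $LM/\varepsilon^2$ and the family of algorithms. We may then assume that $\varepsilon$ is below, and $M$ above, suitable absolute constants. It suffices to keep the iterates at distance at least $1/10$ from all $\varepsilon$-critical points. Functions of one variable are extended to $\mathbb R^2$ by ignoring the second coordinate.

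Fix a smooth bump $b\ge0$ supported in $[1/2,2]$, with $b$ and its first three derivatives bounded by $1/2$. Choose it so that $b'\le0$ on $[0.9,2]$ and $b'=-\gamma$ on $[0.9,1.1]$, for an absolute $\gamma\in(0,1)$. For $s\ge1$, the function $b_s(x)=s^2b(x/s)$ has second and third derivatives bounded by $1/2$.

Let $D=11/\gamma$. For $s\ge1$, define a smooth ramp $w_s$ as follows. It vanishes on $(-\infty,s/4]$, and is nonnegative up to $0.9s$, where it equals $2\varepsilon Ds$. It then has slope $-2\varepsilon$ up to $Ds+M/(8\varepsilon)$, and becomes constant within one more unit. Taking the initial part to be $\varepsilon sW(x/s)$ for a fixed smooth $W$, we get $w_s\ge-M/2$, with second and third derivatives $O(\varepsilon)$.

*The case $r=\infty$.* In one dimension, the effective step size

$$
\eta_t=\frac{\eta}{(\sum_{s\le t}g_s^2)^{1/2}+\varepsilon_0}
$$

is nonincreasing. Start at $x_1=1$, and prescribe $g_t=-\gamma x_t$ for as long as this gives $\eta_t\ge9/\gamma$. At these steps $x_{t+1}\ge10x_t$, so there is a first time $\tau$ at which the prescription gives $\eta_\tau<9/\gamma$. Let

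$$
f=\sum_{t\le\tau}b_{x_t}+w_{x_\tau}.
$$

The bumps have disjoint supports, and the ramp meets only the last one. Thus $f$ satisfies Assumption 3.1 and produces the iterates $x_1,\dots,x_\tau$. Within $1/10$ of each of them, $|f'|\ge\gamma$.

The ramp only increases $|g_\tau|$, so $\eta_t<9/\gamma$ for all $t\ge\tau$. From then on the iterates move right, through a region where $f'\le-2\varepsilon$. Any step from $[x_\tau,2x_\tau]$ lands below $Dx_\tau$, and later steps on the ramp have length at most $18\varepsilon/\gamma$. Coming within distance 1 of the end of the ramp takes $\Omega(M/\varepsilon^2)$ steps.

*The case $r=1$.* The update is $x\leftarrow x-\varphi(\|g\|)g$, where $\varphi(y)=\eta/(y+\varepsilon_0)$.

If $\varphi(\gamma)\ge4/\gamma$, take $f(x)=b(x)+b(2+\gamma\varphi(\gamma)-x)$ and $x_1=1$. The iterates alternate forever between $1$ and $1+\gamma\varphi(\gamma)$. Within $1/10$ of both points, $|f'|=\gamma$.

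Otherwise, take $f(x,z)=w_1(x)+\gamma z^2/4$ and start at $x=1$. If $\varphi(2\varepsilon)\le4/\gamma$, start with $z=0$. If not, the intermediate value theorem gives $|z|<2$ with $\varphi(\|\nabla f(1,z)\|)=4/\gamma$. Starting there, each step replaces $z$ by $-z$, and the gradient norm stays constant along the ramp. In both subcases $x$ advances by at most $8\varepsilon/\gamma$ per step while $\partial_xf=-2\varepsilon$. Crossing the ramp again takes $\Omega(M/\varepsilon^2)$ steps. ∎
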